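# Mixed-Use Centres in Walkability Optimization: A Greedy Algorithm and Matching Hardness Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Walkability Optimization (WalkOpt) places new amenities of several types so as to maximize the average walkability score of residents. In their study of Toronto, Huang and Khalil noticed that computed plans sometimes gather different types into a small urban centre. We ask what a planner loses by building *only* such centres. Suppose that there are $m$ types with equal budgets, that residents use the nearest instance of each, and that every site can hold all types. Building centres greedily then attains a $1-e^{-1/m}$ fraction of the unrestricted optimum, for every score curve, although the objective is not submodular. Our main result is that this ratio is optimal unless P = NP. We prove this for two or three types with any positive weights and a suitable score curve. We also prove it for every $m\ge3$ with the WalkScore curve itself, when residents may weight the types differently. For any number of types with common weights, the best approximation factor lies between $m$ and $m+0.55$. Similar bounds hold for unequal budgets and depth of choice.

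## 1 Introduction

A neighbourhood is walkable when several daily needs can all be met on foot. Planners often pursue this goal through mixed-use development, in which shops, restaurants and services share a site. The practice has a cost. A budget for $k$ instances of each of $m$ types could reach $mk$ sites, but a plan made of centres reaches only $k$.

Huang and Khalil (2023) formulated WalkOpt, proved it NP-hard, and solved instances from 31 Toronto neighbourhoods. Their greedy algorithm has a guarantee only for a single amenity type. In examining a solution for Victoria Village, they remarked that new amenities appeared to form a centre with amenities of other types. This suggests a question: **how good are plans made only of centres, and can any efficient algorithm guarantee more?**

Such plans can lose a factor of $m$, so one might expect an algorithm that separates the types to have a better guarantee. We show that essentially the whole loss is computationally unavoidable.

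**Contributions:**

1. We show that the objective is not submodular once there are two types, even without depth of choice. This corrects Theorem 1 of Huang and Khalil. Centres provide a submodular substitute (Section 3.2).
2. We give an algorithm, Centre Greedy, with ratio $1-e^{-1/m}$, and extend it to unequal budgets and depth of choice (Section 4).
3. We prove matching NP-hardness bounds (Section 3.1). With three types, as in the Toronto study, the threshold over all score curves is exactly $1-e^{-1/3}\approx0.283$.
4. We prove nearly matching bounds for general numbers of types, budgets and depths (Section 3.1).

## 2 Problem Formulation

An instance has residents $N$, candidate sites $M$ with capacities, a set $A$ of $m$ amenity types, and some existing amenities. Distances $d_{ij}$ are shortest-path distances in a network. A *plan* places at most $k_a$ new instances of each type $a$ and respects the capacities.

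### 2.1 Building Blocks

**Weighted Walking Distances.** Type $a$ has a depth of choice $r_a\ge1$. Let $D_{ia}^p$ be the distance from resident $i$ to the $p$-th nearest instance of $a$, existing or new. For nonnegative weights summing to 1, set
$$l_i=\sum_{a\in A}\sum_{p=1}^{r_a}w_a^pD_{ia}^p .$$
We assume $k_a\ge r_a$, and a plan that leaves a choice unfilled scores zero. As in the original formulation, distances to available amenities are not truncated.

In the *SingleChoice* case every $r_a$ is 1, and we write $w_a$ for the weights. Huang and Khalil use *common* weights. We also consider *individual* weights, which may depend on $i$, since a school matters more to some households than to others.

**Objective Function.** We maximize $F=\frac1{|N|}\sum_i f(l_i)$, whose optimum is OPT. The curve $f$ is nonnegative, nonincreasing and piecewise linear. Two cases matter below.

- The *WalkScore curve* has breakpoints $(0,100)$, $(400,95)$, $(1800,10)$ and $(2400,0)$. Thus $f(l)=\max(2400-l,0)/60$ for $l\ge1800$.
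- A *cutoff curve* equals 100 up to one breakpoint and 0 from the next. It expresses a standard such as the 15-minute city.

**Centres.** A *centre* is a site holding $r_a$ instances of every type $a$. Put
$$R=\sum_a r_a,\qquad K=\sum_a k_a,\qquad h=\min_a\lfloor k_a/r_a\rfloor .$$
The budgets pay for $h$ centres. An instance is *mixed-use* if every capacity is at least $R$. In the SingleChoice case with equal budgets, $h/K=1/m$.

Throughout, $g(x)=1-e^{-x}$, $[n]=\{1,\dots,n\}$, and all input numbers are rational.

## 3 Theoretical Properties

### 3.1 Computational Complexity

We call a ratio $\alpha$ *NP-hard to exceed* if, for every $\varepsilon>0$, it is NP-hard to find a plan of value at least $(\alpha+\varepsilon)\mathrm{OPT}$.

**Theorem 1.** *Fix $m\ge3$. On mixed-use SingleChoice instances with equal budgets, individual weights and the WalkScore curve, the ratio $1-e^{-1/m}$ is NP-hard to exceed.*

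**Theorem 2.** *Fix $m\in\{2,3\}$ and any positive common weights. There is a cutoff curve for which, on mixed-use SingleChoice instances with equal budgets, the ratio $1-e^{-1/m}$ is NP-hard to exceed.*

**Theorem 3.** *Fix depths with $R\ge2$, positive common weights, and a positive multiple $\kappa_a$ of each $r_a$. Consider budget vectors that are integer multiples of $(\kappa_a)_{a\in A}$.*

1. *On mixed-use instances with a suitable cutoff curve, $h/K$ is NP-hard to exceed.*
2. *On mixed-use SingleChoice instances with equal budgets and the WalkScore curve, the ratio $\big(1+\sum_{a\ne s}\frac{w_a}{w_a+w_s}\big)^{-1}$ is NP-hard to exceed, where $s$ is a lightest type.*
3. *If all capacities equal a fixed integer between 1 and $R-1$, no positive constant ratio is achievable for the WalkScore curve unless P = NP.*

Part 3 explains why we assume that sites can hold centres. The table collects the bounds for mixed-use SingleChoice instances with equal budgets. Centre Greedy achieves $1-e^{-1/m}$ in every row, so the first two rows are exact. The fourth row follows from part 2 by taking $w_s$ small.

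| Types | Weights | Curve | NP-hard to exceed |
|---|---|---|---|
| $m\ge3$ | individual | WalkScore | $1-e^{-1/m}$ |
| $m=2,3$ | common, any fixed positive | cutoff | $1-e^{-1/m}$ |
| $m\ge4$ | common, any fixed positive | cutoff | $1/m$ |
| $m\ge2$ | common, part of the input | WalkScore | $1/m$ |
| $m=3$ | $3:3:1$ (Toronto category totals) | WalkScore | $2/5$ |

All three theorems use the reduction in Appendix A. It hides an excellent plan that separates the types. When no such plan is hidden, the amenities that a resident finds at different distances behave like independent random sets. The main work is to show that centres make the best use of this randomness. The proofs are in Appendices B, C and D.

### 3.2 Submodularity

**No Submodularity with Two Types.** Take the WalkScore curve and two types of weight $1/2$. One resident has both types at 2400 m and a candidate site at 1200 m. Adding either type alone raises the score from 0 to $f(1800)=10$. Adding the other raises it to $f(1200)>46$. The second gain is larger, so diminishing returns fail.

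The proof of Huang and Khalil's Theorem 1 gives the contribution $u$ of the other types the same value under two nested plans, although it can differ. Their guarantee for one type is unaffected.

**Submodularity for Centres.** Let $v_{ij}$ be the score of resident $i$ when the only new amenities form one centre at $j$. Define $G(\emptyset)=0$ and
$$G(H)=\frac1{|N|}\sum_{i\in N}\max_{j\in H}v_{ij}\qquad(\emptyset\ne H\subseteq M).$$

**Lemma 1.** *The function $G$ is monotone and submodular. Building centres on $H$ gives value at least $G(H)$. If a plan uses the set of sites $H^*$, its value is at most $G(H^*)$.*

*Proof.* The gain of $j$ for resident $i$ is the positive part of $v_{ij}-\max_{j'\in H}v_{ij'}$. It is nonnegative and does not increase with $H$. The second claim holds because further centres cannot increase a distance.

For the third claim, fix $i$ and let $j$ be its nearest site in $H^*$. Compare the plan with a single centre at $j$. Within any radius smaller than $d_{ij}$, both offer only the existing amenities. Within radius $d_{ij}$, the centre offers $r_a$ instances of every type. Hence no $D_{ia}^p$ is larger under the centre, and $v_{ij}$ is at least the score of $i$ under the plan. ∎

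## 4 Algorithm

**Centre Greedy**

1. Compute all $v_{ij}$ and set $H\leftarrow\emptyset$.
2. Repeat $h$ times: add to $H$ a site $j$ maximizing $G(H\cup\{j\})$.
3. Build a centre on every site of $H$.

Step 2 takes $O(h|M||N|)$ time.

**Theorem 4.** *On every mixed-use instance, with any curve and with common or individual weights, some plan made of centres has value at least $(h/K)\mathrm{OPT}$. Centre Greedy returns a plan of value at least $(1-e^{-h/K})\mathrm{OPT}$.*

*Proof.* By Lemma 1, some set $H^*$ of at most $K$ sites has $G(H^*)\ge\mathrm{OPT}$. Assign each resident to its best site in $H^*$. Keeping the $h$ sites with the largest assigned totals, or all sites if there are fewer, proves the first claim.

For the second we use the argument of Nemhauser, Wolsey and Fisher (1978). At each step, submodularity gives a site of $H^*$ with gain at least $(G(H^*)-G(H))/K$. After $h$ steps,
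$$G(H)\ge\big(1-(1-1/K)^h\big)G(H^*)\ge(1-e^{-h/K})\mathrm{OPT}.$$
By Lemma 1, the plan has value at least $G(H)$. ∎

The loss of a factor $m$ does occur. Take $m$ sites, $m$ residents, unit budgets and equal weights. Resident $j$ is at distance 1 from site $j$ and 2 from the others. Use the cutoff curve with breakpoints $2-1/m$ and 2. One type per site satisfies everyone, whereas one centre satisfies one resident.

The original greedy algorithm, which adds one amenity at a time, has no constant ratio even on mixed-use instances. Take the WalkScore curve, two types of weight $1/2$, unit budgets, and three sites 10 km apart. The first site has $n$ residents and no amenity. The second has one resident and a school, and the third has one resident and a grocery. That algorithm satisfies the two lone residents, while a centre at the first site satisfies $n$.

## 5 Related Work

### 5.1 Walkability and Complementary Items

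Huang and Khalil (2023) give NP-hardness and a $1-1/e$ ratio for one type without depth of choice. We know of no earlier published approximation threshold for WalkOpt with several types.

Placing complementary items together is a known idea in influence maximization. Garimella et al. (2017) and Becker et al. (2020) use shared seeds to obtain constant ratios for balancing exposure to correlated campaigns. Banerjee, Chen and Lakshmanan (2019) obtain $1-1/e-\varepsilon$ by bundling items under a common supermodular valuation. Centre Greedy belongs to this family, and its analysis is elementary. Our main contribution is its optimality.

Cygan et al. (2011) study covering problems in which a client must be served in each of several unrelated layers, and relate them to Densest $k$-Subgraph. In WalkOpt all types share one metric, which makes Lemma 1 possible.

### 5.2 Hardness of Coverage

Feige (1998) proved that $1-1/e$ is optimal for maximum coverage, which is the case $m=1$ of our threshold. Dudycz et al. (2020) and Barman, Fawzi and Fermé (2021) extended his method to concave coverage objectives. Our reduction follows that method.

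Their proofs use concavity to show that concentrating the budget on part of an instance does not help. Our objective lacks this property. We instead pad Label Cover vertices with random coordinates, borrowing the idea of the mixing verifier of Holmerin and Khot (2004).

## 6 Conclusion and Discussion

Plans made only of centres can lose a factor of $m$. Nevertheless, in the settings of Theorems 1 and 2, building centres greedily has the best guarantee possible in polynomial time unless P = NP.

Two gaps remain for common weights. For $m\ge4$ we place the threshold only between $1-e^{-1/m}$ and $1/m$, numbers whose reciprocals differ by less than $0.55$. For the WalkScore curve with weights $3:3:1$, we place it between $0.283$ and $0.4$.

These are worst-case results on general networks. The hard instances for the WalkScore curve have scores near zero, so they limit relative error only. Street networks may admit much better ratios, as the Toronto experiments suggest.

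## References

- Banerjee, P.; Chen, W.; and Lakshmanan, L. V. S. 2019. Maximizing welfare in social networks under a utility driven influence diffusion model. *SIGMOD*.
- Barman, S.; Fawzi, O.; and Fermé, P. 2021. Tight approximation guarantees for concave coverage problems. *STACS*. arXiv:2010.00970.
- Becker, R.; Corò, F.; D'Angelo, G.; and Gilbert, H. 2020. Balancing spreads of influence in a social network. *AAAI*.
- Cygan, M.; Grandoni, F.; Leonardi, S.; Mucha, M.; Pilipczuk, M.; and Sankowski, P. 2011. Approximation algorithms for union and intersection covering problems. arXiv:1102.5105.
- Dudycz, S.; Manurangsi, P.; Marcinkowski, J.; and Sornat, K. 2020. Tight approximation for proportional approval voting. *IJCAI*.
- Feige, U. 1998. A threshold of ln n for approximating set cover. *Journal of the ACM* 45(4).
- Garimella, K.; Gionis, A.; Parotsidis, N.; and Tatti, N. 2017. Balancing information exposure in social networks. *NIPS*.
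- Holmerin, J.; and Khot, S. 2004. A new PCP outer verifier with applications to homogeneous linear equations and max-bisection. *STOC*.
- Huang, W.; and Khalil, E. B. 2023. Walkability optimization: Formulations, algorithms, and a case study of Toronto. *AAAI*. arXiv:2212.05192.
- Nemhauser, G. L.; Wolsey, L. A.; and Fisher, M. L. 1978. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming* 14.

## Appendix A: The Reduction

We use one external hardness result.

**Label Cover** (Barman, Fawzi and Fermé 2021, Proposition 3.2 of the arXiv version). For all $q\ge2$ and $\delta>0$ there is a finite alphabet $\Gamma$ for which the following problem is NP-hard. The input is a regular $q$-uniform hypergraph on a vertex set $Y$, an alphabet $\Sigma$, and a projection $\pi_{E,y}:\Sigma\to\Gamma$ for each edge $E$ and each $y\in E$. One must distinguish two cases.

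- **Yes:** some labelling $Y\to\Sigma$ makes all $q$ projected labels equal on every edge.
- **No:** under every labelling, at most a $\delta$ fraction of the edges contain two vertices with equal projected labels.

Fix the following constant-size data:

- a set $A$ of $m$ types and a number $\Lambda\ge1$;
- a set $C$ of *pools* and a set $X$ of *cells*, each cell $x$ belonging to a pool $c(x)$;
- a random set $\Omega\subseteq X$ with rational law and $\Pr[x\in\Omega]=\nu>0$ for every $x$.

Call an array of random sets $V(x)\subseteq A$, $x\in X$, *admissible* if the sets are independent, the law of $V(x)$ depends only on $c(x)$, and there are numbers $\lambda_{ca}\ge0$ with
$$\Pr[a\in V(x)]=g(\nu\lambda_{c(x)a}),\qquad \sum_{c}\lambda_{ca}\le\Lambda\quad\text{for all }x,a.$$

A *system* consists of an integer $k$, sites partitioned into the pools, and a set of *observers*. Each observer $i$ has, for each cell $x$, a set $B_i(x)$ of sites in pool $c(x)$.

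**Lemma 2.** *For every $\varepsilon>0$ it is NP-hard to distinguish the following systems.*

- ***Yes:*** *One can mark $k$ sites in each pool and choose sets $\Omega_i\subseteq X$ so that $B_i(x)$ contains a marked site whenever $x\in\Omega_i$. For uniform $i$, the set $\Omega_i$ has the law of $\Omega$.*
- ***No:*** *Let $(S_a)_{a\in A}$ be any sets of at most $\Lambda k$ sites each, and put $V_i(x)=\{a:S_a\cap B_i(x)\ne\emptyset\}$. For every function $\Psi$ from arrays to $[0,1]$,*
$$\mathbb E_i\Psi(V_i)\le\varepsilon+\sup_{V\text{ admissible}}\mathbb E\Psi(V).$$

*Proof.* The constants $\xi,n,b,T,q,\delta$ are chosen at the end.

**Construction.** The sites are the triples $(c,\mathbf y,\boldsymbol\alpha)\in C\times Y^T\times\Sigma^T$. Sites with the same $(c,\mathbf y)$ form a *block*. Set $k=|Y|^T$.

Each cell $x$ has $n$ *slots* $(x,j)$, $j\in[n]$, so there are $\bar n=n|X|$ slots. Consider the following experiment.

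1. Choose a uniform edge $E$.
2. Independently for each slot $s$, choose uniform $y_s\in E$ and $t_s\in[T]$. Form $\mathbf y_s\in Y^T$ with $y_s$ in position $t_s$ and independent uniform vertices elsewhere.
3. Choose a *table*: independently for each $\gamma\in\Gamma$, a copy $\Omega^\gamma$ of $\Omega$ and an independent uniform $j^\gamma\in[n]$.

Slot $s=(x,j)$ *accepts* $\gamma$ if $x\in\Omega^\gamma$ and $j=j^\gamma$. This has probability $\nu/n$. The slot *sees* the site $(c(x),\mathbf y_s,\boldsymbol\alpha)$ if it accepts $\pi_{E,y_s}(\alpha_{t_s})$.

The observers are the outcomes of the experiment, repeated in proportion to their probabilities. There are polynomially many. Let $B_i(x)$ be the set of sites seen by the slots of $x$. By regularity, each $\mathbf y_s$ is uniform on $Y^T$.

**Yes case.** In each block, mark the site whose $\boldsymbol\alpha$ lists the labels of $\mathbf y$. Let $\gamma$ be the common projected label on $E$, and put $\Omega_i=\Omega^\gamma$. For $x\in\Omega_i$, slot $(x,j^\gamma)$ sees a marked site.

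**No case.** Call a site *used* if it lies in some $S_a$. We make four changes, each with a small cost in total variation distance.

*Step 1: remove crowded blocks.* In each pool, a uniform block has at most $m\Lambda$ used sites on average. Empty every block with more than $b$ used sites. By Markov's inequality, the array changes with probability at most $\bar nm\Lambda/b$.

*Step 2: give each slot its own table.* The types seen by slot $s$ depend only on the table entries $\pi_{E,y_s}(\alpha_{t_s})$ of the used sites in its block. Two slots *clash* if these sets of entries meet. Conditional on choices 1 and 2, if no slots clash, independent private tables give the same joint law as the shared table.

To bound the probability of a clash, label the vertices independently as follows. For a vertex $y$, choose a uniform pool, a uniform position $t$, and a uniform tuple with $y$ in position $t$. Choose a uniform used site in that block and take its label $\alpha_t$. Use any label if the block is empty.

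Fix two slots, and condition on $E$ and on their vertices being a given distinct pair. The random labelling gives this pair equal projections with probability at least $(|C|b)^{-2}$ times the conditional probability of a clash. Averaging and using the No condition bounds the probability of a clash with distinct vertices by $|C|^2b^2\delta$. The two vertices coincide with probability $1/q$. This step therefore costs at most $\bar n^2(1/q+|C|^2b^2\delta)$.

Given $E$, the slots are now independent, and the law of the types seen by a slot depends only on its pool.

*Step 3: discard edges that receive too much budget.* Let $\phi(\mathbf y)$ count the sites of $S_a$ in the blocks $(c,\mathbf y)$, $c\in C$. Then $0\le\phi\le|C|b$ and $\mathbb E\phi\le\Lambda$.

Let $\phi_t(y)$ be the mean of $\phi$ given that coordinate $t$ equals $y$. After centring, these functions are the projections of $\phi$ onto mutually orthogonal subspaces. Hence $\sum_t\operatorname{Var}\phi_t\le\operatorname{Var}\phi$. The quantity $\mathbb E[\phi(\mathbf y_s)\mid E]$ is the average of $\phi_t(y)$ over $t\in[T]$ and $y\in E$. By Jensen's inequality, its variance is at most
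$$\frac1T\sum_t\operatorname{Var}\phi_t\le\frac{|C|^2b^2}{T}.$$

Let $\mu_{ca}(E)$ be the expected number, given $E$, of sites of $S_a$ in the block of a slot of pool $c$. By Chebyshev's inequality, $\sum_c\mu_{ca}(E)\le(1+\xi)\Lambda$ for all $a$, except on an $m|C|^2b^2/(T\xi^2)$ fraction of the edges. Discard those edges.

*Step 4: thin the slots.* Erase each slot independently with probability $2\xi<1$. The expected number of slots that see a used site is at most $|X|m\Lambda$, so this costs at most $2\xi|X|m\Lambda$.

Fix a remaining edge. Put $\lambda_{ca}=\mu_{ca}(E)/(1+\xi)$ and $z=\nu\lambda_{ca}/n$. If $n\ge\Lambda/\xi$, then $z\le\xi$. A slot of pool $c$ now reports type $a$ with probability at most
$$(1-2\xi)(1+\xi)z\le(1-z)z\le g(z).$$
A cell of that pool thus contains $a$ with probability at most $g(nz)=g(\nu\lambda_{ca})$. Lowering $\lambda_{ca}$ gives equality, so the array is admissible given $E$.

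Choose $\xi$ small, then $n\ge\Lambda/\xi$, then $b$ large, and finally $T$, $q$ and $1/\delta$ large. The four costs then sum to at most $\varepsilon$. ∎

In the networks below, every edge joins a resident to a site or an existing amenity. Any site or amenity not adjacent to a resident is therefore at least three edges away. Very long edges can be added to make the network connected.

## Appendix B: Proof of Theorem 1

The key is the following inequality.

**Lemma 3.** *Let $V_1,\dots,V_m\subseteq[m]$ be independent random sets with*
$$p_{ca}:=\Pr[a\in V_c]=g(\lambda_{ca}),\qquad\sum_c\lambda_{ca}\le1\quad\text{for every }a.$$
*Independently, put $[m]$ in uniformly random order. Call $a$ served if $a\in V_c$ for $c=a$ or for some $c$ preceding $a$. If $m\ge3$, the probability $P$ that every element is served is at most $1-e^{-1/m}$.*

Equality holds when each $V_c$ is $[m]$ with probability $g(1/m)$ and is otherwise empty. This corresponds to building centres. The bound fails for $m=2$, where singletons give $g(1)^2>g(1/2)$.

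*Proof.* **Step 1: a coarse bound.** Let $W\subseteq I\subseteq[m]$, and run the experiment using only the indices in $I$. We claim that
$$\Pr[\text{all of }W\text{ is served}]\le\frac2{2+|W|}.\tag{1}$$
For any $a$, put $\lambda=\lambda_{aa}$. Since $2-\lambda\le e^{1-\lambda}$,
$$\sum_cp_{ca}\le2-\lambda-e^{-\lambda}\le(e-1)e^{-\lambda}\le2(1-p_{aa}).\tag{2}$$

We induct on $|I|$, the case $W=\emptyset$ being trivial. Let $w=|W|$ and let $c$ be the first index. If $c\in W\setminus V_c$, the event fails. Otherwise, with $v=|V_c\cap W|$, induction bounds its conditional probability by
$$\frac2{2+w-v}\le\frac{2+v}{2+w}.$$
Averaging over $c$ and $V_c$ gives at most
$$\frac2{2+w}+\frac1{|I|(2+w)}\sum_{a\in W}\Big(\sum_{c\in I}p_{ca}-2(1-p_{aa})\Big).$$
By (2), this proves (1).

**Step 2: two stronger statements.** Let $\beta=\frac1m\sum_{c,a}\lambda_{ca}\le1$. Let
$$\tau(x)=1-e^{-1/m}\big(1+\tfrac1m-x\big)$$
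be the tangent to $g$ at $1/m$. We prove
$$(\mathrm I_m)\quad P\le\frac{1+\beta}{2m+1}\quad(m\ge2),\qquad\qquad(\mathrm{II}_m)\quad P\le\tau(\beta/m)\quad(m\ge3).$$
Statement $(\mathrm{II}_m)$ implies the lemma. It also implies $(\mathrm I_m)$, because $g(x)\le2x/(2+x)$ and $e^{-1/m}\ge1/2$ give
$$\tau(\beta/m)=g(1/m)-\frac{e^{-1/m}(1-\beta)}m\le\frac{2-(1-\beta)}{2m+1}.$$
It remains to prove $(\mathrm I_2)$ and to show that $(\mathrm I_{m-1})$ implies $(\mathrm{II}_m)$.

**Step 3: the base case.** Let $m=2$, $p=(p_{11}+p_{22})/2$ and $Q=g(\beta)$. Concavity gives $p\le Q$. The order $(1,2)$ succeeds with probability at most
$$p_{11}p_{22}+p_{12}(1-p_{22})=p_{11}p_{22}+g(\lambda_{12}+\lambda_{22})-p_{22}.$$
Averaging the two orders gives $P\le p^2+Q-p$. Also $P\le p$, because the first index must serve itself.

Put $p_0=g(\beta/2)$. The convex function $p^2+Q-p$ equals $p_0$ at $p=p_0$ and $Q^2$ at $p=Q$. Considering $p\le p_0$ and $p\ge p_0$ separately gives $P\le\max(p_0,Q^2)$. For $\beta\le1$,
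$$p_0\le\frac{2\beta}{4+\beta}\le\frac{1+\beta}5,\qquad Q^2\le g(1)^2\beta\le\frac{2\beta}5\le\frac{1+\beta}5.$$
The second chain uses that $g(\beta)^2/\beta$ increases on $(0,1]$, which follows from $e^\beta\le1+2\beta$. This proves $(\mathrm I_2)$.

**Step 4: the induction.** Let $m\ge3$, and let $P_c$ be the success probability given that $c$ comes first. Put
$$\lambda=\lambda_{cc},\quad t=\frac1{m-1}\sum_{a\ne c}\lambda_{ca},\quad u=\frac1m-t,\quad\Delta=\frac{\max(u,0)}{2m-1},\quad\rho=\frac1m+\Delta .$$
Success requires $c\in V_c$. Condition on such a set $V_c$, of size $v$.

- If $v=1$, what remains is the experiment on $m-1$ elements, with parameter $\beta$ at most $1-t$. By $(\mathrm I_{m-1})$, it succeeds with probability at most $\frac{2-t}{2m-1}=\frac1m+\frac u{2m-1}\le\rho$.
- If $v\ge2$, inequality (1) bounds the success probability by $\frac2{2+m-v}$. This is at most $\frac vm$ because $(v-2)(m-v)\ge0$.

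Since $\rho\ge1/m$, both bounds are at most $\rho+(1-\rho)\frac{v-1}{m-1}$. Taking expectations and using the concavity of $g$,
$$P_c\le\rho\,g(\lambda)+(1-\rho)g(t).$$

We claim that $P_c\le\tau\big(\frac{\lambda+(m-1)t}m\big)$. With $u'=1/m-\lambda$, it suffices to show that
$$\rho e^{u'}+(1-\rho)e^u\ge1+\frac{u'}m+\frac{m-1}m\,u.\tag{3}$$
If $u\le0$, then $\rho=1/m$, and (3) follows from $e^x\ge1+x$. If $u>0$, then
$$\rho e^{u'}=\frac{e^{u'+\ln(1+m\Delta)}}m\ge\frac{1+u'}m+\Delta-\frac{m\Delta^2}2,\qquad e^u\ge1+u+\frac{u^2}2 .$$
The left side of (3) therefore exceeds the right side by at least
$$\frac{(1-\rho)u^2}2-\Delta u-\frac{m\Delta^2}2=\frac{u^2}2\Big(1-\rho-\frac2{2m-1}-\frac m{(2m-1)^2}\Big).$$
Since $u\le1/m$, we have $\rho\le\frac2{2m-1}\le\frac25$. The last factor is at least $1-\frac25-\frac25-\frac3{25}>0$, which proves the claim.

The function $\tau$ is affine, so averaging the claim over $c$ gives $(\mathrm{II}_m)$. ∎

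*Proof of Theorem 1.* Apply Lemma 2 with $A=C=X=[m]$, $c(x)=x$, $\Omega=X$ and $\Lambda=1$. Give every type budget $k$ and every site capacity $m$. Fix a small $\eta<1/m$, and set
$$\theta=\eta^{2m-1},\qquad o_j=\eta^{2(m+1-j)}\ \ (j\in[m+1]),\qquad Z=\sum_{j=1}^m\eta^{2j-2}\in[1,2].$$

Create a resident for each observer $i$ and each ordering $\sigma$ of $[m]$. Join it to the sites of $B_i(\sigma(j))$ by edges of length $2400-\theta+o_j$. Give type $\sigma(j)$ the weight $\omega_j=\eta^{2j-2}/Z$ for this resident. Then
$$\omega_jo_j\le\eta\theta,\qquad\omega_jo_{j+1}\ge\theta .$$
Every nonadjacent site is farther than $2400-\theta+o_{m+1}$.

In the Yes case, put type $a$ on the marked sites of pool $a$. Every resident has $l\le2400-\theta+m\eta\theta$, so $F\ge(1-m\eta)\theta/60$.

In the No case, consider any plan. No resident scores more than $\theta/60$. If some type $\sigma(j)$ is missing from $V_i(\sigma(1))\cup\dots\cup V_i(\sigma(j))$, then $l\ge2400-\theta+\omega_jo_{j+1}\ge2400$ and the score is zero.

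Let $\Psi(V)$ be the fraction of orderings in which every type is served. Lemmas 2 and 3 give $F\le(g(1/m)+\varepsilon)\theta/60$. Taking $\eta$ and $\varepsilon$ small proves the theorem. ∎

## Appendix C: Proof of Theorem 2

**Construction.** Let $A=C=\mathbb Z_m$ and $\Lambda=1$. The cells are the triples $(c,j,t)\in\mathbb Z_m\times\mathbb Z_m\times[10]$. Such a cell has pool $c$ and *level* $t$. It is *near* if $j=0$ and *far* otherwise.

Let $\Omega=\{(c,c+s,t):c\in\mathbb Z_m\}$ for independent uniform $s\in\mathbb Z_m$ and $t\in[10]$. It contains one cell of each pool, all of the same level, and exactly one of them is near. We have $\nu=1/(10m)$.

Apply Lemma 2, make each observer a resident, and use budgets $k$ and capacities $m$. Put $w=\min_aw_a$, $z=2/w^2$ and $D=2z^{11}$. For a cell $x$ of level $t$, join $i$ to the sites of $B_i(x)$ by edges of length
$$D-z^t\ \text{ if }x\text{ is near},\qquad D+wz^t\ \text{ if }x\text{ is far}.$$
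Among parallel edges keep the shortest. Nonadjacent sites are at distance at least $3(D-z^{10})\ge D+z^{11}$. Use the cutoff curve with breakpoints $D$ and $D+1$.

**Yes case.** Put type $a$ on the marked sites of pool $a$. Each resident has one type in a near cell and the others in far cells of the same level $t$. Hence $l\le D-wz^t+wz^t=D$, and $F=100$.

**No case.** Call an array *successful* if it meets two conditions:

- some near cell is nonempty;
- every type occurs in a near cell or in a far cell of level at most $t^*$, where $t^*$ is the highest level of a nonempty near cell.

If the first condition fails, then $l\ge D+wz\ge D+1$. If only the second fails, then $l\ge D+w^2z^{t^*+1}-z^{t^*}\ge D+1$. Only residents with successful arrays can score. By Lemma 2, it suffices to show that an admissible array is successful with probability at most $g(1/m)$.

Let $U_t$ be the set of types in near cells of level $t$, and let $U=\bigcup_tU_t$. The sets $U_t$ are independent and identically distributed, with $\Pr[a\in U_t]\le g(\frac1{10m})$. Thus $\mathbb E|U|\le m\,g(1/m)$, and it is enough to prove
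$$\Pr[\text{success}\mid U]\le|U|/m.\tag{4}$$

Independently of the near cells, a given type occurs in a far cell of level at most $t$ with probability at most $g\big(\frac{(m-1)t}{10m}\big)\le\frac{m-1}m$. This proves (4) when $|U|=m-1$. The cases $|U|=0$ and $|U|=m$ are immediate.

The remaining case is $m=3$ and $U=\{a\}$. Put $p_0=\Pr[U_1=\emptyset]\ge9/10$ and $p_1=\Pr[U_1=\{a\}]\le1/30$. Then
$$\Pr[U=\{a\},\,t^*=t]=(p_0+p_1)^{t-1}p_1\,p_0^{10-t}.$$
Any two of these ten probabilities differ by a factor of at most $(28/27)^9<3/2$. The positive values of $t-6$ sum to 10 and the negative values sum to $-15$. Hence $\mathbb E[t^*\mid U=\{a\}]\le6$.

Success requires a fixed type other than $a$ to occur in a far cell of level at most $t^*$. By Jensen's inequality, this has conditional probability at most $g(6/15)<1/3$. This proves (4) and the theorem. ∎

## Appendix D: Proof of Theorem 3

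A *district system* consists of sites and of residents partitioned into districts of equal size. Each resident has a set of sites that *reach* it. We measure sets of residents by *mass*, with each district having mass 1.

**Lemma 4.** *For every $\varepsilon\in(0,1)$, given a district system and an integer $n$, it is NP-hard to distinguish two cases.*

- ***Yes:*** *some $n$ sites reach all residents of some $n$ districts.*
- ***No:*** *any set of at most $n/\varepsilon$ sites reaches mass at most $\varepsilon n$ within any set of at most $n/\varepsilon$ districts.*

*Proof.* Let $J=\lceil3/\varepsilon^3\rceil$ and $\nu=J^{-4}$. Apply Lemma 2 with one type, one pool, $J$ cells, $\Lambda=J$ and error $\nu/(2J)$. Let $\Omega$ contain all cells with probability $\nu$ and be empty otherwise. Let $p$ be $\nu$ times the number of observers. Replicating observers if necessary, we may assume that $p$ is an integer.

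Define the *excess* of an array as its number of nonempty cells minus one, or zero if all cells are empty. An admissible array has expected excess at most $\binom J2(\nu J)^2\le\nu/2$. Take $\Psi$ to be the excess divided by $J$. In the No case, any set of at most $Jk$ sites then gives total excess at most $p$ over all observers.

Take $p$ disjoint copies of the sites. For each observer $i$, create $k$ identical districts. Each district has one resident for every cell $x$ and every copy, reached by that copy of $B_i(x)$. Put $n=pk$.

In the Yes case, the $pk$ copies of the marked sites reach all residents of $pk$ districts.

In the No case, fix at most $n/\varepsilon$ sites and at most $n/\varepsilon$ districts. At most a $1/(\varepsilon J)$ fraction of the copies contain more than $Jk$ chosen sites. Their residents have mass at most $n/(\varepsilon^2J)$ in the chosen districts.

Each other copy reaches at most $n/\varepsilon+kp\le2n/\varepsilon$ residents of the chosen districts, counting one per district plus the excess. There are at most $p$ such copies, and a resident has mass $1/(Jp)$. The total mass reached is at most $3n/(\varepsilon^2J)\le\varepsilon n$. ∎

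*Proof of Theorem 3.* Let $\kappa=\sum_a\kappa_a$, and let $w$ be the smallest weight. Choose a large integer $Q$, and apply Lemma 4 with a small $\varepsilon\le1/((Q+1)\kappa)$. Set $k_a=(Q+1)\kappa_an$, so that $K\le n/\varepsilon$. Capacities are $R$ in parts 1 and 2, and as given in part 3.

Replace each site by $R$ twins, called *remote* sites. Replace each district by $Q\kappa$ replicas, of which $Q\kappa_a$ have *class* $a$. Give each replica its own *local* site. Join each resident to its local site by an edge of length $2400-w$, and to the remote sites that reach it by edges of length 2400.

**Yes case.** Spread the $R$ amenities of a centre over the twins of each of the $n$ good sites. In each class-$a$ replica of a good district, put type $a$ on the local site. This plan respects the budgets and uses at most one amenity per site. Residents of mass $Q\kappa n$ have $l\le2400-w^2$.

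**No case.** A resident with $l<2400$ cannot use a nonadjacent site, and its local site must be nonempty. Moreover, either its local site holds a centre or one of its remote sites is used.

At most $h$ local sites hold centres. The used remote sites come from at most $K$ original sites, and the nonempty local sites come from at most $K$ original districts. By Lemma 4, the residents with $l<2400$ have mass at most
$$h+Q\kappa\varepsilon n.\tag{5}$$

**Part 1.** Use the cutoff curve with breakpoints $2400-w^2$ and 2400. The ratio of the No value to the Yes value is at most $\frac{Q+1}Q\cdot\frac hK+\varepsilon$.

**Part 2.** Here we may take $\kappa_a=1$, so $h=(Q+1)n$. We modify the edges of each class-$a$ resident. Let $W_a$ be the total weight of the set $\{a,s\}$, and give the remote edges length $2400-w+w/W_a$. For each type outside $\{a,s\}$, attach a private existing amenity by an edge of length $2400-w$.

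No resident scores more than $w/60$. A positive score requires a nonempty local site. It also requires type $s$ on the local site or on an adjacent remote site. Since $k_s=h$, bound (5) still holds in the No case.

In the Yes plan, good residents of class $s$ score $w/60$. Those of class $a\ne s$ score $\frac w{60}\cdot\frac{w_a}{w_a+w_s}$. Each class has good mass $Qn$, so the ratio is at most
$$\frac{(Q+1)/Q+m\varepsilon}{1+\sum_{a\ne s}w_a/(w_a+w_s)} .$$

**Part 3.** Return to the unmodified network and use the WalkScore curve. No site can hold a centre, so the term $h$ disappears from (5). Every score is at most $w/60$, and good residents score at least $w^2/60$ in the Yes plan. The ratio is at most $\varepsilon/w$.

Taking $Q$ large and $\varepsilon$ small proves all three parts. ∎
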